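# A Short Proof of the (1−1/e) Bound for Distributed Submodular Maximization with Matroid Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Clark, Alomair, Bushnell, and Poovendran gave a distributed exchange algorithm for maximizing a monotone submodular function over a matroid. Their (1−1/e) bound rests on the analysis of an auxiliary function by Filmus and Ward. We prove the bound from the definitions. We reveal the current solution in random order and give each node a price equal to a discounted marginal value. One telescoping sum then reduces the problem to maximizing a linear function over the matroid. The proof needs no coefficient recurrence, multilinear extension, or basis exchange bijection. The published statement omits the effects of the acceptance threshold and of repeated stopping tests. We account for both, and obtain the stated ratio and success probability in polynomial time.**

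## I. Introduction

Many selection problems in networks, such as cache placement and sensor scheduling, ask for an independent set of a matroid that maximizes a monotone submodular function $f$. Local search on $f$ guarantees half of the optimum [3]. Filmus and Ward [2] showed that local search on a suitable auxiliary function $g$ guarantees a fraction $1-1/e$.

Clark et al. [1] turned this search into a protocol in which nodes propose exchanges to random partners and stop after $L$ unsuccessful attempts. Their main result [1, Theorem 3] states that, for $n$ nodes and a matroid of rank $k$, the output is a $(1-1/e)$-approximation with probability $1-q^L$, where

$$q=\frac{k-1}{k}\cdot\frac{n-k-1}{n-k}.$$

Their proof argues that the output is probably a local optimum of $g$. It cites [2] for the difficult step, which is that such a local optimum is a good solution for $f$.

In this paper, we give a short proof that includes this step. Let the nodes of the current basis arrive at uniformly random times in $[0,1]$. The *price* of a node is the expectation of $e^{p-1}$ times its marginal value on arriving at time $p$. The proof has three parts.

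1. A basis of maximum total price is a $(1-1/e)$-approximation, because marginal values telescope.
2. Exchanging a node for one of higher price increases $g$.
3. A basis with no such exchange has maximum total price, by sorting.

The statement in [1] needs two corrections, and we give examples showing that it is false without them. A positive acceptance threshold causes a loss in the ratio, and the failure probability accumulates over the bases visited. Theorem 1 is the corrected statement. It gives ratio exactly $1-1/e$ with probability at least $1-q^L$ when the threshold is zero or sufficiently small and the number of attempts is increased by an additive term. Theorem 2 gives the same ratio and probability in polynomial time, using only values of $f$.

Section II compares the argument with earlier proofs, and Section III fixes the model. Section IV contains the main proof. Section V applies two of its lemmas to time-varying objectives, and Section VI concludes.

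## II. Related Work

The ratio $1-1/e$ for general matroids was first obtained in [4], by continuous optimization and rounding. The function $g$ was introduced in [2]. The analysis there establishes a recurrence for the coefficients of $g$, shows that $g$ is submodular, and invokes Brualdi's exchange bijection [5]. It then combines three further lemmas, the last of which compares coefficients subset by subset. The extension to weakly submodular functions in [6] avoids submodularity of $g$, but retains the recurrence and the bijection. Our proof uses none of these steps.

Two more recent analyses simplify matters by changing the algorithm. In [7], local search is run on $\ell$-tuples of sets with a different potential, giving ratio $1-(1+1/\ell)^{-\ell}$. That work also treats marginals of the potential as linear weights. In [8], exchanges follow a nonhomogeneous Poisson process and gradients of the multilinear extension, giving ratio $(1-\epsilon)(1-1/e)$ in expectation. Both use the exchange bijection, and neither analyzes the protocol of [1].

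The closest result to our argument is the gradient inequality of Zhang et al. [9] for continuous submodular functions. Applied to the multilinear extension at integral points, it gives Lemma 2 below when $f(\emptyset)=0$, so we do not claim that inequality as new. That route needs the extension, its derivative and concavity properties, and integration by parts. We replace these with a telescoping sum, and connect the result to exchanges directly from the definition of $g$.

Several other ideas are borrowed. Splitting a gain into shares $e^{p-1}$ and $1-e^{p-1}$ comes from the analysis of RANKING for online matching [10], [11]. Averaging marginals over uniform arrival times is the classical representation of the Shapley value [12]. Lemma 4 is the standard sorting argument for matroids [13]. The estimator in Lemma 1, the bound (3), and the guessing of one optimal element in Theorem 2 follow [2].

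Online $(1-1/e)$ bounds for partition matroids are known [14], [15]. Section V uses a slot representation as in [15] and sums regrets as in [16].

## III. Background and System Model

### A. System Model

The nodes form a set $V$ of size $n$. As in [1], they have distributed procedures for evaluating $f$ and testing independence, and the current set stays fixed while an exchange is tested. Nodes take turns according to their Poisson clocks. The order of the turns plays no role in the analysis.

### B. Matroids and Submodular Functions

We write $A+v$ for $A\cup\{v\}$ and $A-v$ for $A\setminus\{v\}$. For weights $w:V\to\mathbb R$, we write $w(A)=\sum_{v\in A}w(v)$. Let $H_k=\sum_{i=1}^k 1/i$.

A *matroid* $\mathcal M=(V,\mathcal I)$ is a nonempty family $\mathcal I$ of *independent* sets that is closed under subsets and has the augmentation property: if $A,B\in\mathcal I$ and $|A|<|B|$, then $A+b\in\mathcal I$ for some $b\in B\setminus A$. The maximal independent sets, called *bases*, have a common size $k$. We assume $1\le k<n$. An *exchange* at a basis $S$ is a pair $u\in S$, $v\notin S$ with $S-u+v\in\mathcal I$.

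Put $f(v\mid A)=f(A+v)-f(A)$. The objective $f:2^V\to[0,1]$ is monotone and submodular, meaning that $f(v\mid A)\ge f(v\mid B)\ge0$ whenever $A\subseteq B$. We allow $f(\emptyset)>0$. For arbitrary $A$ and $B$, adding the elements of $B\setminus A$ to $A$ one at a time gives

$$f(B)\le f(A\cup B)\le f(A)+\sum_{b\in B}f(b\mid A-b). \tag{1}$$

We let $S^*$ be a basis that maximizes $f$ over $\mathcal I$.

## IV. Offline Maximization with Matroid Constraint

We first recall the auxiliary function, its estimation, and the protocol. The proof of the optimality bound is in Section IV-D.

### A. Definition of Auxiliary Function

For a set $S$ of size $k$, the function of [1], [2] is

$$g(S)=\sum_{\emptyset\ne A\subseteq S}m_{|A|-1}f(A),\qquad m_j=\int_0^1\frac{e^p}{e-1}\,p^j(1-p)^{k-1-j}\,dp. \tag{2}$$

Our $m_j$ is written $m_{k-1,j}$ in those papers. By the binomial theorem, the coefficients in (2) sum to

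$$Z=\int_0^1\frac{e^p}{e-1}\cdot\frac{1-(1-p)^k}{p}\,dp\le\frac{e}{e-1}H_k.$$

Monotonicity therefore gives

$$(1-1/e)\,g(S)\le H_k f(S). \tag{3}$$

### B. Computation of Auxiliary Function

An estimate $\tilde g(S)$ is *$\eta$-accurate* if $g(S)\le\tilde g(S)\le(1+\eta)g(S)$. The estimator printed in [1] averages over uniform subsets, and its mean is not $g(S)$ in general. We use the estimator of [2], with subsets drawn by the proposing node. The next lemma is needed only for Theorem 2.

**Lemma 1:** For $\eta,\delta\in(0,1)$, an $\eta$-accurate estimate can be obtained with probability at least $1-\delta$ from $O(\eta^{-2}H_k^2\log(2/\delta))$ values of $f$.

*Proof:* By submodularity, the average of $f$ over the $j$-subsets of $S$ is concave in $j$, and so is at least $(j/k)f(S)$. Hence

$$g(S)\ge f(S)\sum_{j=1}^k\binom{k-1}{j-1}m_{j-1}=f(S).$$

Draw a nonempty $A\subseteq S$ with probability $m_{|A|-1}/Z$. Then $Zf(A)$ has mean $g(S)$ and lies in $[0,Zg(S)]$. By Hoeffding's inequality, the average of the stated number of samples has relative error at most $\eta/(2+\eta)$ with probability at least $1-\delta$. Multiply this average by $1+\eta/2$. ■

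### C. Description of Algorithm

The protocol has a threshold $\epsilon\ge0$ and an attempt limit $K\ge1$. It starts from any basis $S$.

On its turn, a node picks a uniformly random partner on the other side of the partition $(S,V\setminus S)$. If the resulting pair $u\in S$, $v\notin S$ is an exchange and

$$\tilde g(S-u+v)>(1+\epsilon)\,\tilde g(S),$$

then $S$ becomes $S-u+v$. A node is idle once it has made $K$ proposals at the current basis. The protocol ends when all nodes are idle.

This is the algorithm of [1, Section V-C], with the stopping rule used in the proof of [1, Theorem 3].

### D. Optimality and Runtime Analysis

Fix a set $S$ of size $k$. Give each $a\in S$ an independent uniform arrival time $x_a\in[0,1]$, and let $S_p=\{a\in S:x_a<p\}$. Define the price of each $v\in V$ by

$$w(v)=\int_0^1e^{p-1}\,\mathbf E f(v\mid S_p-v)\,dp.$$

The prices are used only in the analysis. We first relate them to $f$.

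**Lemma 2:** For every $B\subseteq V$,

$$f(S)\ge(1-1/e)f(B)+f(\emptyset)/e+w(S)-w(B).$$

*Proof:* Let $d_a=f(a\mid S_{x_a})$ be the gain when $a$ arrives. Conditioning on $x_a$ shows that $w(a)=\mathbf E[e^{x_a-1}d_a]$. The arrival times are almost surely distinct, so the gains telescope:

$$f(S_p)=f(\emptyset)+\sum_{a:\,x_a<p}d_a.$$

Since $\int_x^1e^{p-1}dp=1-e^{x-1}$, we obtain

$$\begin{aligned}\int_0^1e^{p-1}\,\mathbf E f(S_p)\,dp&=(1-1/e)f(\emptyset)+\mathbf E\sum_{a\in S}(1-e^{x_a-1})\,d_a\\&=f(S)-f(\emptyset)/e-w(S).\end{aligned}$$

Now put $A=S_p$ in (1), take expectations, and integrate against $e^{p-1}$. This gives $(1-1/e)f(B)\le f(S)-f(\emptyset)/e-w(S)+w(B)$. ■

We next relate the prices to $g$.

**Lemma 3:** For $u\in S$ and $v\notin S$,

$$w(v)-w(u)\le(1-1/e)\big(g(S-u+v)-g(S)\big).$$

*Proof:* In (2), the terms indexed by subsets of $S-u$ cancel, leaving

$$g(S-u+v)-g(S)=\sum_{A\subseteq S-u}m_{|A|}\big(f(v\mid A)-f(u\mid A)\big).$$

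By definition, $(1-1/e)\,m_{|A|}=\int_0^1e^{p-1}\Pr(S_p-u=A)\,dp$. The right side of the lemma is therefore

$$\int_0^1e^{p-1}\,\mathbf E f(v\mid S_p-u)\,dp-w(u).$$

The integral is at least $w(v)$, because $f(v\mid S_p-u)\ge f(v\mid S_p)$ and $v\notin S_p$. ■

The matroid enters only through the following fact about linear functions.

**Lemma 4:** Let $S$ and $B$ be bases, and let $\Delta\ge0$. If $w(v)\le w(u)+\Delta$ for every exchange $(u,v)$ at $S$, then $w(B)\le w(S)+k\Delta$.

*Proof:* List $S$ as $a_1,\dots,a_k$ and $B$ as $b_1,\dots,b_k$, each in nonincreasing order of price. Fix $i$. Some $b\in\{b_1,\dots,b_i\}$ augments $\{a_1,\dots,a_{i-1}\}$. If $b\in S$, then $b=a_l$ for some $l\ge i$. Otherwise, further augmentation from $S$ yields a basis $S-a_l+b$ with $l\ge i$. In both cases,

$$w(b_i)\le w(b)\le w(a_l)+\Delta\le w(a_i)+\Delta.$$

Sum over $i$. ■

These three lemmas give the main theorem.

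**Theorem 1:** Let $0\le\eta\le\epsilon$, suppose all estimates are $\eta$-accurate, and put $\theta=(1+\epsilon)(1+\eta)-1$. Let $J$ be a deterministic upper bound on the number of bases visited; $J=\binom nk$ is always valid. If $L\ge1$ and $K=L+\lceil k\ln J\rceil$, then with probability at least $1-q^L$ the output satisfies

$$(1+\theta kH_k)\,f(S)\ge(1-1/e)f(S^*)+f(\emptyset)/e. \tag{4}$$

In particular, $f(S)\ge(1-1/e)f(S^*)$ with this probability when $\epsilon=0$.

*Proof:* Call a basis $S$ *$\theta$-stable* if $g(S-u+v)\le(1+\theta)g(S)$ for every exchange. For such a basis, Lemma 3 and (3) allow us to take $\Delta=\theta H_kf(S)$ in Lemma 4. Lemma 2 with $B=S^*$ then gives (4).

It remains to show that the output is probably $\theta$-stable. Each accepted move from $S$ to $S'$ satisfies

$$g(S')>\frac{1+\epsilon}{1+\eta}\,g(S), \tag{5}$$

so no basis is visited twice. Condition on the history up to arrival at a basis that is not $\theta$-stable, and fix an exchange $(u,v)$ that violates stability. This exchange is accepted whenever it is proposed. Draw in advance the $K$ partners of $u$ and the $K$ partners of $v$. The protocol can end at this basis only if neither node draws the other, which has probability $q^K$.

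Summing over at most $J$ visits and using $q\le e^{-1/k}$ bounds the failure probability by $Jq^K\le q^L$. ■

There are finitely many bases. Hence, on any given instance, $\theta$-stability implies $0$-stability once $\theta$ is small enough, and the ratio is also exactly $1-1/e$ for all sufficiently small $\epsilon>0$.

The protocol makes at most $nKJ$ proposals. Let $g^0$ be the initial value of $g$, and let $g^*$ be its maximum over bases. If $g^0>0$ and $\eta<\epsilon$, then by (5) we may take

$$J=1+\left\lceil\frac{\ln(g^*/g^0)}{\ln\big((1+\epsilon)/(1+\eta)\big)}\right\rceil. \tag{6}$$

This gives a runtime bound of the form in [1, Theorem 4].

The term $f(\emptyset)/e$ in (4) can pay for both the threshold and the sampling error, provided one node is held fixed.

**Theorem 2:** For every $L\ge1$, the nodes can find a basis $S$ that satisfies $f(S)\ge(1-1/e)f(S^*)$ with probability at least $1-q^L$. They use at most $n$ runs of the protocol, and the total number of proposals, independence tests, and evaluations of $f$ is polynomial in $n$ and $L$.

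*Proof:* If $k=1$ or $k=n-1$, there are at most $n$ bases, and they can be compared directly. So assume $2\le k\le n-2$, which gives $q\ge1/4$. We may also assume $f(S^*)>0$. Set

$$\eta=\frac1{11k^2H_k},\qquad 1+\epsilon=(1+\eta)^2,\qquad J=1+\left\lceil\frac{\ln k}{\ln(1+\eta)}\right\rceil,$$

and $K=L+k+\lceil k\ln J\rceil$. Then $\theta\le4\eta\le1/(ek^2H_k)$.

For each $z$ with $\{z\}\in\mathcal I$, run the protocol with objective $f_z(A)=f(A+z)$ on the rank $k-1$ matroid $\{A\subseteq V-z:A+z\in\mathcal I\}$. Stop any run that tries to visit more than $J$ bases. Compute each estimate by Lemma 1, with failure probability $q^L/(4nKJ)$. Add $z$ to the output of its run, and return the best of the resulting bases. The total cost is polynomial.

By submodularity, some $z\in S^*$ has $f(\{z\})\ge f(S^*)/k$. Consider its run. It uses at most $2nKJ$ estimates, so replacing every inaccurate estimate by the exact value changes the run with probability at most $q^L/2$.

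On independent sets, $f_z$ lies between $f(S^*)/k$ and $f(S^*)$, and it attains the upper value at $S^*-z$. Thus $g^*/g^0\le k$, and by (6) the run with corrected estimates is never stopped early. Apply Theorem 1 with $L+k$ in place of $L$. The value of $q$ for this run is no larger than before, so except with probability $q^{L+k}\le q^L/2$ its output $A$ satisfies

$$f(A+z)\ge(1-1/e)f(S^*)+\frac{f(\{z\})}{e}-\theta kH_kf(S^*)\ge(1-1/e)f(S^*).$$

The two failure probabilities sum to at most $q^L$. ■

### E. Necessity of the Corrections

Read literally, [1, Theorem 3] allows any fixed $\epsilon>0$ and takes $K=L$. Each choice can fail even when $g$ is known exactly. Both examples below use additive $f$. For such functions $g=f$, since $\sum_j\binom{k-1}{j}m_j=1$.

*The threshold.* Take the uniform matroid of rank $k\ge1/\epsilon$ on $k$ nodes of value $1/(3k)$ and $k$ nodes of value $2/(3k)$. Start from the nodes of smaller value. Every exchange multiplies $g$ by $1+1/k\le1+\epsilon$, so none is accepted. The ratio is $1/2$ with certainty.

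*The attempt limit.* Take the partition matroid with parts $\{a_1,b_1\}$ and $\{a_2,b_2\}$, each of capacity one, so that $q=1/4$. Give each $a_i$ value $0$ and each $b_i$ value $1/2$. Start from $\{a_1,a_2\}$, with $\epsilon<1$ and $K=L$. Both improving exchanges are needed to exceed ratio $1/2$. The protocol ends at the first basis with probability $q^{2L}$, and at the second with conditional probability $q^L$. It therefore fails with probability $q^{2L}+(1-q^{2L})q^L>q^L$.

## V. Online Maximization with Partition Matroid Constraint

Lemmas 2 and 3 also give an online bound of the kind stated in [1, Theorem 5]. We use synchronized rounds and a different arrangement of learners, and we make no claim about the two-action rule of [1].

Let $T$ be a positive integer. Let $f_t:2^V\to[0,1]$, for $t\in[0,T]$, be monotone submodular functions, fixed in advance and measurable in $t$. A set is independent if it has at most $d$ nodes in each part of a given partition of $V$.

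We use the following guarantee for the Exp3 algorithm [17, Theorem 3.1]. Suppose there are $N$ actions, with rewards in $[0,1]$ that may depend on earlier rounds but not on the learner's current draw. Observing only the rewards of its own actions, Exp3 has expected regret at most $\sqrt{2TN\ln N}$ over $T$ rounds against each fixed action.

### A. Description of Algorithm

Give each part $P$ a total of $\min(d,|P|)$ slots, so that there are $k$ slots in all. In round $j$, each slot $i$ uses its own copy of Exp3 to choose a node $y_i$ from its part. The chosen nodes form an independent set $S(t)$, which is used for $t\in[j-1,j)$.

For a set $Y$ of slot–node pairs, let $F_j(Y)$ be the integral over $[j-1,j)$ of $f_t$ evaluated on the nodes occurring in $Y$. This function is monotone and submodular. Let $G_j$ be its auxiliary function, and let $Y_j=\{(i,y_i):1\le i\le k\}$. Every slot receives the reward $G_j(Y_j)/Z\in[0,1]$, which depends only on values of $f_t$ on subsets of $S(t)$.

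### B. Optimality Analysis

**Corollary 1:** For every basis $B$,

$$\mathbf E\,\frac1T\int_0^Tf_t(S(t))\,dt\ge(1-1/e)\,\frac1T\int_0^Tf_t(B)\,dt-kH_k\sqrt{\frac{2n\ln n}{T}}.$$

*Proof:* Assign the nodes of $B$ to the slots of their parts, obtaining $B'=\{(i,b_i):1\le i\le k\}$. Let $Y_j^i$ be $Y_j$ with $(i,y_i)$ replaced by $(i,b_i)$. Apply Lemma 2 to $F_j$, and apply Lemma 3 to each slot with $y_i\ne b_i$. This gives

$$F_j(Y_j)\ge(1-1/e)\Big(F_j(B')-\sum_{i=1}^k\big(G_j(Y_j^i)-G_j(Y_j)\big)\Big).$$

Summed over $j$, the term for slot $i$ is $Z$ times its regret against $b_i$. Its expectation is therefore at most $Z\sqrt{2Tn\ln n}$. Use $(1-1/e)Z\le H_k$ and divide by $T$. ■

The error has the same dependence on $T$ as the term $O(k/\sqrt T)$ in [1], with an additional factor $H_k\sqrt{n\ln n}$.

## VI. Conclusions and Future Work

We proved the $(1-1/e)$ bound for the distributed exchange protocol from a telescoping sum, a cancellation in the definition of $g$, and the augmentation property. The same inequality accounts for the acceptance threshold and the estimation error. Holding one node fixed removes both losses in polynomial time.

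The price lemmas do not involve the matroid, so they may also be useful under other exchange constraints. Another question is whether an equally short argument gives an online bound without synchronized rounds.
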